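# The stability of Mapper-type algorithms under changes of sample size and sampling bias

Claude

*Autonomous unpublished manuscript*

## Abstract

The instability of Mapper is defined by comparing samples of equal size from one distribution. In practice, an output is checked on sub-samples and is expected to hold for larger data sets collected in other ways. We bound the effect of such changes for every probability measure $P$ on every complete separable metric space.

Consider two samples of sizes $4\le n\le n'$ in which each point, given the earlier ones, has a law within a factor $\Lambda$, respectively $\Lambda'$, of $P$. Put $M=\Lambda\Lambda' n'/n$. We construct a coupling with the following property, for some $g=O(M\log(M\log n))$. With probability at least $1-1/n$, at every scale $r$, each $r$-connected component of either sample has diameter at most $gr$ or lies within distance $gr$ of the other sample. The order of $g$ is optimal for $2\le M\le\sqrt{\log n}$.

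Under this coupling, the persistent homology of the two samples is multiplicatively $O(g)$-interleaved in every positive degree. This applies to Mapper with neighbourhood clustering and bins that widen with the scale, and to the Vietoris–Rips and Čech filtrations. For samples with an arbitrary joint law we obtain a similar comparison of persistent Betti numbers at prescribed scales. In doubling spaces this comparison does not depend on $n$.

## 1. Introduction

Mapper [21] summarises a point cloud by covering it with bins, clustering each bin and recording how the clusters intersect. The loops of the resulting complex are then read as properties of the population behind the data. This reading assumes that they would still be present had the data been collected differently.

Belchí, Brodzki, Burfitt and Niranjan [2] turned reliability into a number: the expected distance between the outputs on two independent $n$-point samples. Their setting allows any metric space, any probability measure and any cover. They proved that this instability tends to zero under assumptions on a clustering quality function. In experiments with neighbourhood clustering, they found it to be low on parameter ranges where the output does not change.

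That definition keeps the sample size and the sampling mechanism fixed, whereas its applications vary both. The procedure in [2] estimates instability from sub-samples. A later study may use ten times as much data, over-represent part of the population, or choose new measurements in the light of earlier ones. These are not small perturbations. For instance, the laws of $n$-point samples from two fixed distinct distributions become mutually singular as $n$ grows.

Our main result is that such changes have a small and explicitly bounded effect on persistent loops, without any regularity assumption on the distribution. Doubling the size of an independent sample is a representative case. The two samples can be coupled so that, with high probability, their barcodes in positive degree, drawn on a logarithmic axis, are within distance
$$\log\log\log n+O(1).$$
In some spaces every coupling leaves a distance of at least $\frac12\log\log\log n-O(1)$ with high probability. The triple logarithm is therefore the true worst-case order.

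### 1.1. Contributions and related work

Statistical guarantees for Mapper are due to Carrière, Michel and Oudot [8], to Brown, Bobrowski, Munch and Wang [6], and recently to Pegoraro, Conforti and Carrière [19]. Fasy et al. [13] gave confidence sets for persistence diagrams. These results compare a sample with an underlying shape, under assumptions such as lower bounds on the mass of balls. They compare two samples once both resolve that shape. Our bounds hold at all scales, including those where the sample is sparse and its topology is random.

The work of Blumberg, Gal, Mandell and Pancia [3] is closest to ours in generality. They show that the law of the barcode of an $n$-point sample is Lipschitz in the Gromov–Prokhorov distance. The sample size is fixed there, and the Lipschitz constant grows linearly with it.

Bobrowski and Skraba [4] discovered that the distribution of death-to-birth ratios is largely independent of the sampling density. Recent limit theorems in this direction treat singular spaces [16] and extreme cycles [5]. They identify exact limits for independent points in fixed dimension. We obtain agreement only up to a factor, but for the whole barcode, at finite sample size, for dependent points and in any complete separable metric space.

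We compare outputs by interleavings, as Dey, Mémoli and Wang [10] do for multiscale Mapper. The matching distance of [2] is not suited to our question, since a single point can close a loop.

The proof draws the two samples together, one point at a time. Around every point that the other sample has not yet approached, we activate thin walls that any long chain of points must cross. When a point lands in a wall, the other sample receives a point nearby. The difficulty is to do this at all scales without changing the law of either sample.

Several ingredients are borrowed. The walls use the random partitions of Calinescu, Karloff and Rabani [7], analysed as in [12, 18], and region removal in the manner of Leighton and Rao [14]. Our model of bias follows Santha and Vazirani [20], and our use of relative entropy in a sequential coupling follows Marton [17].

The plan is as follows. In §2 we define biased samples and a relation between point clouds, and in §3 we show that this relation controls Mapper. The walls are built in §4 and the coupling in §5. Our main results, Theorems 6.1 and 6.3, are in §6, and the lower bounds are in §7. The Appendix passes from finite spaces to general ones.

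## 2. Biased samples and comparable point clouds

Throughout, $(\mathcal X,d)$ is a complete separable metric space with a Borel probability measure $P$. We write $B(x,s)$ for a closed ball and set
$$V(x,s)=P(B(x,s)),\qquad N_s(A)=\{x: d(x,A)\le s\}.$$
The letters $C$ and $c$ denote positive absolute constants. The space is *$\kappa$-doubling*, where $\kappa\ge2$, if every ball is covered by $\kappa$ balls of half the radius. For subsets of $\mathbb R^D$ one can take $\log\kappa=O(D)$.

**Definition 2.1.** Let $\Lambda\ge1$. A random vector $X=(X_1,\dots,X_n)$ is a *$\Lambda$-biased sample* from $P$ if, almost surely, for each $i$,
$$\Lambda^{-1}P\le \operatorname{Law}(X_i\mid X_1,\dots,X_{i-1})\le\Lambda P.$$

**Example 2.2.** An i.i.d. sample from $P$ has $\Lambda=1$. Independent draws from varying distributions are $\Lambda$-biased if their densities with respect to $P$ lie in $[\Lambda^{-1},\Lambda]$. So are Markov chains and adaptive designs whose initial and conditional densities lie in this interval.

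In the probabilistic statements of §§4–6, $X$ is a $\Lambda$-biased sample of size $n$ and $Y$ is a $\Lambda'$-biased sample of size $n'$, both from $P$, with
$$4\le n\le n',\qquad M=\Lambda\Lambda'\,n'/n. \tag{2.1}$$
In geometric statements we identify a sample with its set of points.

An *$r$-chain* is a finite sequence of points with consecutive distances at most $r$. The *$r$-components* of a finite set are the classes of points joined by $r$-chains within that set. They are the clusters of $r$-neighbourhood clustering.

**Definition 2.3.** Two nonempty finite sets are *$g$-comparable at scale $r$* if every $r$-component of either set has diameter at most $gr$ or lies in the $gr$-neighbourhood of the other set. They are *$g$-comparable* if this holds for every $r>0$.

Comparable sets may be far apart in Hausdorff distance, since isolated points and small clumps need no counterpart. The property is preserved when $g$ increases.

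## 3. Comparing Mapper towers

We use only two properties of Mapper.

**Definition 3.1.** A *Mapper-type tower* assigns to each finite $X\subset\mathcal X$ and each $r>0$ a simplicial complex $\mathsf K_r(X)$ with vertex set $X$, subject to the following conditions.

- **(T1)** $\mathsf K_r(X)$ is the disjoint union of the complexes $\mathsf K_r(A)$ over the $r$-components $A$ of $X$.
- **(T2)** If $s\ge0$, $X\subset N_s(Y)$ and $\sigma\in\mathsf K_r(X)$, then $Y\cap N_s(\sigma)\in\mathsf K_{r+2s}(Y)$.

By (T2), the complexes increase with $r$ and with $X$. Applying (T2) to a single point shows that
$$\text{a subset of } Y \text{ lying in a ball of radius } s \text{ is a simplex of } \mathsf K_{r+2s}(Y) \text{ for every } r>0. \tag{3.1}$$

**Example 3.2.** Let $\{U_i\}$ be any finite cover of $\mathcal X$, and put $U_i(r)=N_r(U_i)$. For a cover given by intervals and a Lipschitz filter $h$, one may instead widen each interval by $r\operatorname{Lip}(h)$ at both ends. The clusters at scale $r$ are the $r$-components of the sets $X\cap U_i(r)$, and the Mapper output is their nerve.

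Let $\mathsf K_r(X)$ consist of the subsets of $X$ contained in some cluster. Property (T1) is immediate. For (T2), if $A$ is a cluster in $U_i(r)$, then $Y\cap N_s(A)$ is $(r+2s)$-connected and lies in $U_i(r+2s)$.

The complex $\mathsf K_r(X)$ is covered by the full simplices on the clusters. Their nonempty intersections are simplices, and their nerve is the Mapper output. The functorial nerve theorem [1] says that a complex covered by subcomplexes with contractible nonempty intersections has the homology of the nerve, naturally in maps of covered complexes. Thus this tower computes the homology of Mapper as the clustering radius and the overlap grow together.

The Vietoris–Rips complexes, whose simplices have diameter at most $r$, also form a Mapper-type tower. So do the Čech complexes of radius $r/2$.

Fix a tower, a coefficient field and a degree $q\ge1$. For $a\le b$, the persistent Betti number $\beta^{a,b}(X)$ is the rank of $H_q(\mathsf K_a(X))\to H_q(\mathsf K_b(X))$. For Mapper and $q=1$, it counts the independent loops that persist from $a$ to $b$.

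We call $X$ and $Y$ *$K$-interleaved* if there are linear maps
$$\Phi_r:H_q(\mathsf K_r(X))\to H_q(\mathsf K_{Kr}(Y)),\qquad \Psi_r:H_q(\mathsf K_r(Y))\to H_q(\mathsf K_{Kr}(X))$$
that commute with the maps induced by inclusion, and whose composites are induced by inclusion. Let $D_I(X,Y)$ be the infimum of $\log K$ over such $K\ge1$. By the isometry theorem [15], this is the bottleneck distance between the barcodes on a logarithmic axis.

The next proof adapts the contiguity argument of [9], treating small components separately.

**Proposition 3.3.** *Let $q\ge1$ and $K=1+4g$.*

1. *If $b\ge K^2a$ and the sets $X,Y$ are $g$-comparable at scales $a$ and $b/K$, then $\beta^{a,b}(X)\le\beta^{Ka,b/K}(Y)$.*
2. *If $X$ and $Y$ are $g$-comparable, then they are $K$-interleaved.*

*Proof.* Fix nearest-point maps $\pi:X\to Y$ and $\pi':Y\to X$. Call an $r$-component of either set *near* if it lies in the $gr$-neighbourhood of the other set. By (T1), homology is a direct sum over components. Define $\Phi_r$ to be $\pi_*$ on near components, where $\pi$ is simplicial by (T2), and zero on the others. Define $\Psi_r$ in the same way.

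Suppose that $r'\ge Kr$ and that the sets are comparable at scales $r$ and $r'$. We claim that the composite
$$H_q(\mathsf K_r(X))\xrightarrow{\Phi_r}H_q(\mathsf K_{Kr}(Y))\to H_q(\mathsf K_{r'}(Y))\xrightarrow{\Psi_{r'}}H_q(\mathsf K_{Kr'}(X))$$
is induced by inclusion. Let $A$ be an $r$-component of $X$. If $A$ is near, then $\pi(A)$ is $(1+2g)r$-connected, so it lies in one $r'$-component $A'$ of $Y$.

If both $A$ and $A'$ are near, then $\pi'\pi$ moves the points of $A$ by at most $g(r+r')$. By (T2), $\sigma\cup\pi'\pi(\sigma)$ is a simplex of $\mathsf K_{Kr'}(X)$ for each $\sigma\in\mathsf K_r(A)$. So $\pi'\pi$ is contiguous to the inclusion.

In the remaining cases the composite vanishes on the summand of $A$, and $\operatorname{diam}A\le gr'+2gr$. By (3.1), $A$ is a simplex at scale $Kr+2gr'\le Kr'$, so the inclusion also induces zero. This proves the claim, and (1) follows.

For (2) it remains to check that $\Phi$ commutes with inclusions, the case of $\Psi$ being symmetric. Let $r\le r'$, and let $A\subset A''$ be components of $X$ at these scales. If both are near, or neither is, the two maps to $H_q(\mathsf K_{Kr'}(Y))$ agree on the summand of $A$. Otherwise $\operatorname{diam}A\le gr'$ and $A\subset N_{gr'}(Y)$. Then $\pi(A)$ lies in a ball of radius $2gr'$ and is a simplex at scale $Kr'$, so both maps vanish. ∎

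## 4. Thin walls and the routing of mass

In this section $\mathcal X$ is finite and every point has positive mass. If $\Theta$ is a Markov kernel defined on a set $A\subset\mathcal X$, its *load* at $y$ is
$$\frac1{P(y)}\sum_{z\in A}P(z)\Theta(z,y).$$
A small load means that a much sparser sample can supply partners for all the points that land in $A$.

**Lemma 4.1.** *Let $\rho>0$, $k\ge2$ and $G\subset\mathcal X$. Let $\lambda$ be a finite measure giving positive mass to every ball of radius $\rho/2$. There are a set $W\subset G$ and a Markov kernel $\omega$ from $W$ to $G$ with the following properties.*

1. *Every $(\rho/k)$-chain in $G\setminus W$ has diameter at most $4\rho$.*
2. *The kernel $\omega$ moves points by at most $4\rho$, and its load at $y$ is at most*
$$w_\rho(y)=\frac2k\log\frac{\lambda(B(y,4\rho))}{\lambda(B(y,\rho/2))}.$$

*Proof.* Put $r=\rho/k$. Choose $R$ uniformly in $[\rho,2\rho]$, and order the support of $\lambda$ by independent exponential clocks with rates $\lambda(\{x\})$. Assign each point of $\mathcal X$ to the first point in this order within distance $R$. This partitions $\mathcal X$ into cells of diameter at most $4\rho$. For a cell $F$, let $\partial F=\{z\in F:B(z,r)\not\subset F\}$.

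If the first point of $B(z,R+r)$ lies in $B(z,R-r)$, then all of $B(z,r)$ is assigned to it. Put $f(s)=\log\lambda(B(z,s))$. Since $1-u\le\log(1/u)$, the probability that $z$ lies in the boundary of its cell is at most
$$\frac1\rho\int_\rho^{2\rho}\big(f(R+r)-f(R-r)\big)\,dR\le\frac{2r}\rho\big(f(2\rho+r)-f(\rho-r)\big)\le w_\rho(z).$$
Let $G'\subset G$ be nonempty, and sum this bound over $z\in G'$ with weights $P(z)$. It follows that some realisation has a cell $F$ that meets $G'$ and satisfies
$$P(\partial F\cap G')\le\sum_{y\in F\cap G'}w_\rho(y)P(y).$$

Start with $G'=G$ and choose such a cell. Add $\partial F\cap G'$ to $W$, and send each of its points into $F\cap G'$ with probabilities proportional to $w_\rho P$. Remove the piece $F\cap G'$ from $G'$, and repeat until nothing remains. The pieces are disjoint, which gives (2). If two points within distance $r$ lie in different pieces, the one removed first belongs to $W$. This gives (1). ∎

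The loads $w_\rho$ telescope over the scales, but their sum is governed by the logarithm of the full range of masses. We shall reduce this range to a power of $M\log n$ by using walls only near sample points.

Fix $\ell\ge\log(Mn)$ and set
$$\alpha=\frac{3M\ell}n,\quad \eta=e^{-4\ell},\quad j=\lceil23M^2\ell\rceil,\quad J=32M\ell j,\quad k=\lceil192M\log J\rceil. \tag{4.1}$$

**Lemma 4.2.** *For $Z=X$ or $Z=Y$, each of the following fails with probability at most $e^{-2\ell}$.*

- **(R1)** *Whenever $V(x,s)>\alpha$, the ball $B(x,3s)$ meets $Z$.*
- **(R2)** *Every ball of mass at most $\alpha$ centred at a point of $Z$ contains at most $j$ points of $Z$.*
- **(R3)** *Every ball centred at a point of $Z$ and containing a second point of $Z$ has mass at least $\eta$.*

*Proof.* Select disjoint balls of mass greater than $\alpha$ greedily, in order of increasing radius. There are at most $1/\alpha\le n$ of them. If $V(x,s)>\alpha$, then $B(x,s)$ meets a selected ball of radius at most $s$, so $B(x,3s)$ contains that ball. Each selected ball misses $Z$ with probability at most $e^{-n\alpha/M}=e^{-3\ell}$. This proves the bound for (R1).

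By successive conditioning, the joint law of any $i$ coordinates of a $\Lambda$-biased sample is at most $\Lambda^iP^i$. For both samples, the size times the bias constant is at most $Mn$. A union bound over a centre and $j$ other indices shows that (R2) fails with probability at most
$$Mn\,\frac{(Mn\alpha)^j}{j!}\le Mn\,e^{-j}\le e^{-2\ell}.$$
Similarly, (R3) fails with probability at most $(Mn)^2\eta\le e^{-2\ell}$. ∎

A *level* is a number $\rho\in2^{\mathbb Z}$. At each level, apply Lemma 4.1 with $\lambda=P$ to
$$G_\rho=\{z:\ V(z,\rho/2)\ge\eta\ \text{ and }\ V(z,50\rho)\le J\,V(z,\rho/2)\}.$$
This gives a wall $W_\rho$ and a kernel $\omega_\rho$, neither of which depends on the samples. In the next definition, $T$ and $S$ stand for the points drawn so far for the two samples.

**Definition 4.3.** Let $T,S\subset\mathcal X$. A pair $(x,\rho)$ is *exposed* if
$$x\in T,\qquad d(x,S)>500\rho,\qquad V(x,500\rho)\le\alpha.$$
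The *escape radius* of $y\in\mathcal X$ is
$$t(y)=\min\{t\ge0:\ V(x,t)\ge J\,V(x,d(x,y))\text{ for some }x\in T\},$$
where $\min\emptyset=\infty$.

A point $z\notin T$ is *due at level $\rho$* for $(T,S)$ if both of the following hold:

- $d(z,x)\le20\rho$ for some exposed pair $(x,\rho)$;
- $z\in W_\rho$ or $t(z)\le100\rho$.

For a due point $z$, let $\tau(z)$ be the least such level. Finally, let $\Omega(T,S)$ be the union of the balls $B(x,224\rho)$ over all exposed pairs.

The least level exists because $d(z,T)>0$. If $(x,\rho)$ is exposed for $(T,S)$ and $(x',\rho')$ is exposed for $(S,T)$, then $d(x,x')>500\max(\rho,\rho')$. Hence
$$\Omega(T,S)\cap\Omega(S,T)=\emptyset. \tag{4.2}$$
This will allow each sample to supply partners for the other without conflict.

**Lemma 4.4.** *Suppose that $T$ satisfies (R2). There is a Markov kernel $\Theta$ from the due points to $\Omega(T,S)$ that moves each $z$ by at most $204\tau(z)$ and has load at most $1/(8M)$ everywhere.*

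*Proof.* We first define a random move, called *dilation*, for points with $t(y)<\infty$. Choose $x(y)\in T$ attaining the minimum in the definition of $t(y)$. Since $J>1$, we have $d(x(y),y)<t(y)$.

For each $x\in T$, list $\mathcal X$ in order of distance from $x$. In this order, assign to the points consecutive intervals $I_x(y)\subset[0,1)$ of length $P(y)$. To dilate $y$, put $x=x(y)$, choose $u$ uniformly in $I_x(y)$, and move to the point whose interval contains $Ju$. Since
$$Ju<J\,V(x,d(x,y))\le V(x,t(y)),$$
that point exists and lies in $B(x,t(y))$. Thus dilation moves $y$ by at most $2t(y)$. Restricted to the points with a given centre $x(y)$, it has load at most $1/J$.

Now let $z$ be due, and put $\rho=\tau(z)$. If $t(z)\le100\rho$, set $y=z$. Otherwise $z\in W_\rho$, and we draw $y$ from $\omega_\rho(z,\cdot)$. Then dilate $y$ if $t(y)\le100\rho$, and stay at $y$ if not. This defines $\Theta$. The total displacement is at most $204\rho$, so the final point lies in $\Omega(T,S)$.

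To bound the load, note that for levels $\rho_0\le\rho_1$,
$$\sum_{\rho_0\le\rho\le\rho_1}w_\rho(y)\le\frac6k\log\frac{V(y,4\rho_1)}{V(y,\rho_0/2)}. \tag{4.3}$$

*Mass that is not dilated.* If mass from level $\rho$ stays at $y$, then $y\in G_\rho$, $d(y,T)\le24\rho$ and $t(y)>100\rho$. Let $\rho_0$ and $\rho_1$ be the least and greatest such levels, and let $x$ be a point of $T$ nearest to $y$. Then
$$V(y,4\rho_1)\le V(x,100\rho_1)<J\,V(x,d(x,y))\le J\,V(y,50\rho_0)\le J^2\,V(y,\rho_0/2).$$
By (4.3), this mass contributes a load of at most $12(\log J)/k\le1/(16M)$.

*Mass that is dilated.* Membership of $G_\rho$ implies $V(y,\rho/2)\ge\eta$. So by (4.3), the load at $y$ just before dilation is at most
$$1+\frac6k\log\frac1\eta\le2\ell.$$
If $y$ is dilated at level $\rho$, then $B(x(y),2t(y))\subset B(x',324\rho)$ for an exposed pair $(x',\rho)$. This ball therefore has mass at most $\alpha$.

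Fix a destination $y'$. Among the dilated points that can reach $y'$, choose $y$ with $t(y)$ largest. The centres of all these points lie within $t(y)$ of $y'$, and hence in $B(x(y),2t(y))$. By (R2) there are at most $j$ such centres. The load at $y'$ from dilated mass is thus at most $2\ell j/J=1/(16M)$. ∎

## 5. Coupling two samples

We also need to couple the samples after conditioning each of them on an event. The parameter $\delta$ below allows for this.

**Proposition 5.1.** *Assume (2.1) and let $0<\delta\le1$. Let $X^*$ and $Y^*$ be random vectors whose laws are at most $1/\delta$ times those of $X$ and $Y$. Put*
$$g=CM\log(e/\delta)\,\log\big(M\log(n/\delta)\big).$$
*There is a coupling under which $X^*$ and $Y^*$ are $g$-comparable with probability at least $1/4$. If $\delta=1$, the probability is at least $1-1/n$.*

*If $\mathcal X$ is $\kappa$-doubling and $L$ scales are prescribed, the same holds for comparability at those scales with $g=CML\log\kappa\,\log(e/\delta)$.*

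*Proof.* By the Appendix, we may assume that $\mathcal X$ is finite and that $P$ has full support. We may also assume $n\ge30$. Otherwise both samples have at most $30M$ points, and every $r$-component has diameter at most $30Mr$. Use the parameters (4.1) with $\ell=\log(Mn/\delta)$. Then
$$k\le CM\log\big(M\log(n/\delta)\big).$$

*Step 1: the schedule.* There are $n'$ rounds. In each round $Y^*$ receives a point, and $X^*$ receives a point with a probability $p$ determined by the past. Take $p=0$ if $X^*$ is complete. Take $p=1$ if the number of points that $X^*$ still needs equals the number of rounds left. In all other cases take $p=n/(2n')$.

Both samples are complete at the end. Once $p=1$, it remains so. Therefore $p=0$ can occur only if all $n$ points arrive in rounds with $p=n/(2n')$. By the Chernoff bound, this has probability at most $e^{-n/6}$.

*Step 2: one round.* Let $S$ and $T$ be the sets of points drawn so far for $X^*$ and $Y^*$. Let $P_\circ$ and $fP_\circ$ be the conditional laws of the next coordinate of $X$ and of $X^*$, given the sequence drawn so far for $X^*$. Define $P'_\circ$ and $f'P'_\circ$ likewise for $Y$ and $Y^*$. Write $\bar u$ for the point of $[\frac12,2]$ nearest to $u$, and put
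$$\mu=pfP_\circ,\qquad \bar\mu=p\bar fP_\circ,\qquad \nu=f'P'_\circ,\qquad \bar\nu=\bar f'P'_\circ.$$

We construct a measure $\gamma$ on $\mathcal X\times\mathcal X$ with marginals at most $\mu$ and $\nu$. If $p=0$, or if $S$ or $T$ violates (R2), we call the round *idle* and set $\gamma=0$. Otherwise let $\Theta$ and $\Theta'$ be the kernels of Lemma 4.4 for $(T,S)$ and $(S,T)$, extended by zero outside the due points. Set
$$\gamma_1(x,y)=\bar\nu(y)\Theta(y,x),\qquad \gamma_2(x,y)=\bar\mu(x)\Theta'(x,y).$$
The first marginal of $\gamma_1$ is at most
$$\frac{2\Lambda'}{8M}P=\frac n{2n'}\cdot\frac1{2\Lambda}P\le\bar\mu.$$
Similarly, the second marginal of $\gamma_2$ is at most $\frac{\Lambda}{4M}P\le\bar\nu$. So each $\gamma_i$ has marginals at most $\bar\mu$ and $\bar\nu$. They are supported on $\Omega(T,S)^2$ and $\Omega(S,T)^2$, so by (4.2) the same bounds hold for their sum. Now define
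$$\gamma(x,y)=(\gamma_1+\gamma_2)(x,y)\,\min\Big(1,\frac{\mu(x)}{\bar\mu(x)}\Big)\min\Big(1,\frac{\nu(y)}{\bar\nu(y)}\Big).$$

Add to $\mu$ an atom of mass $1-p$ standing for "no point". Extend $\gamma$ to a coupling of this probability measure with $\nu$ by coupling the remainders arbitrarily, and draw the round from that coupling. Each new coordinate has the correct conditional law given the whole past. Hence $X^*$ and $Y^*$ have the prescribed laws.

*Step 3: few points are missed.* In a round that is not idle, call a new point $z$ *missed* if it is due but the other sample does not receive, in that round, a point within $204\tau(z)$ of it. Let $m$ be the total number of missed points.

The masses of $\gamma_1$ and $\gamma_2$ are the $\bar\nu$-mass and the $\bar\mu$-mass of the respective due sets. Passing from $\gamma_1+\gamma_2$ to $\gamma$ removes mass at most $\|(\bar\mu-\mu)_+\|_1+\|(\bar\nu-\nu)_+\|_1$. The conditional expected number of points missed in the round is therefore at most
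$$\|\mu-\bar\mu\|_1+\|\nu-\bar\nu\|_1.$$

The function $\phi(u)=u\log u-u+1$ is nonnegative and convex, and $|\phi'|\ge\log2$ outside $[\frac12,2]$. Hence $|u-\bar u|\le2\phi(u)$. Writing $\mathrm{KL}$ for relative entropy, the last display is at most
$$2p\,\mathrm{KL}(fP_\circ\,\|\,P_\circ)+2\,\mathrm{KL}(f'P'_\circ\,\|\,P'_\circ).$$
Sum over the rounds and take expectations. Each coordinate of $X^*$ arrives in exactly one round, so the chain rule gives
$$\mathbb Em\le2\,\mathrm{KL}(X^*\|X)+2\,\mathrm{KL}(Y^*\|Y)\le4\log(1/\delta). \tag{5.1}$$

Let $\mathcal E$ be the event that $p>0$ throughout and both final samples satisfy (R1)–(R3). By Lemma 4.2,
$$\Pr(\mathcal E^c)\le e^{-n/6}+6e^{-2\ell}/\delta\le1/n. \tag{5.2}$$
Since (R2) passes to subsets, no round is idle on $\mathcal E$.

*Step 4: long chains receive partners.* Work on $\mathcal E$. Fix $r>0$, and let $\rho$ be the level in $[kr,2kr)$. Let $z$ lie in an $r$-component of $Y^*$ of diameter greater than $18\rho$. We claim that
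$$d(z,X^*)\le1530\rho\quad\text{or}\quad B(z,10\rho)\text{ contains a missed point.} \tag{5.3}$$

Suppose that $d(z,X^*)>1530\rho$. Choose an $r$-chain of distinct points of $Y^*$ that starts at $z$ and stops on first leaving $B(z,9\rho)$. It lies in $B(z,10\rho)$. By (R1) for $X^*$, we have $V(z,510\rho)\le\alpha$. So for each point $x$ of the chain, the pair $(x,\rho)$ is exposed in every round after $x$ first appears. We show that some point of the chain is due at level $\rho$ when it first appears.

Suppose first that a point $v$ of the chain lies outside $G_\rho$. By (R3), $V(v,\rho/2)\ge\eta$, and so $V(v,50\rho)>J\,V(v,\rho/2)$. Take $v$ and one of its neighbours in the chain, and call them $x$ and $y$ in order of first appearance. Since $2r\le\rho/2$,
$$J\,V(x,d(x,y))\le J\,V(v,\rho/2)<V(v,50\rho)\le V(x,100\rho).$$
Thus $t(y)\le100\rho$ when $y$ first appears, and $y$ is due.

Suppose instead that the whole chain lies in $G_\rho$. Remove the point $x$ that appeared first. The ends of the chain are more than $9\rho$ apart and $2r\le\rho$, so one of the remaining sub-chains has diameter greater than $4\rho$. By Lemma 4.1, it contains a point $y\in W_\rho$. This point appears after $x$ and lies within $20\rho$ of it, so it is due.

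In either case $y$ is missed, since otherwise $d(z,X^*)\le214\rho$. This proves (5.3).

Now let $A$ be an $r$-component of $Y^*$ of diameter greater than $44(m+1)\rho$, and let $z\in A$. For each $i=0,\dots,m$ there is a point $z_i\in A$ with
$$22i\rho\le d(z,z_i)\le(22i+1)\rho.$$
The balls $B(z_i,10\rho)$ are disjoint, so one of them contains no missed point. By (5.3), $d(z,X^*)\le1531(m+1)\rho$.

The same argument applies with the samples exchanged. On $\mathcal E$ they are therefore $3062k(m+1)$-comparable. By (5.1), $m\le8\log(1/\delta)$ with probability at least $1/2$, and $m=0$ almost surely if $\delta=1$. Together with (5.2), this proves the first assertion.

*Step 5: doubling spaces.* Take $k=\lceil64ML\log\kappa\rceil$, and use only the levels corresponding to the prescribed scales. At each of them apply Lemma 4.1 with $G=\mathcal X$, letting $\lambda$ count the points of a maximal set with mutual distances greater than $\rho/2$. A ball of radius $4\rho$ contains at most $\kappa^4$ of these points, so $w_\rho\le8(\log\kappa)/k$.

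In Definition 4.3, drop the condition $V(x,500\rho)\le\alpha$ and the alternative $t(z)\le100\rho$. Route each due point $z$ by $\omega_{\tau(z)}$ alone. The load is at most $8L(\log\kappa)/k\le1/(8M)$, and (4.2) still holds. Steps 1–4 now apply without (R1)–(R3), and only the second case arises in the proof of (5.3). ∎

## 6. Mapper stability as a function of the sampling scheme

We can now state the main result.

**Theorem 6.1.** *Let $P$ be a Borel probability measure on a complete separable metric space. Let $X$ and $Y$ be $\Lambda$-biased and $\Lambda'$-biased samples from $P$, of sizes $4\le n\le n'$. Put*
$$M=\Lambda\Lambda'n'/n,\qquad g=CM\log(M\log n).$$
*There is a coupling of $X$ and $Y$ under which they are $g$-comparable with probability at least $1-1/n$. On that event they are $(1+4g)$-interleaved, simultaneously for every Mapper-type tower and every degree $q\ge1$.*

*Proof.* Apply Proposition 5.1 with $\delta=1$, and then Proposition 3.3(2). ∎

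The coupling does not depend on the cover or the filter. Moreover, the interleaving is given by nearest-point maps, so it matches persistent loops by their location.

For the rest of this section, fix a degree $q\ge1$ and a tower whose barcode is a Borel function of the sample, as it is in Example 3.2. The topological counterpart of the instability in [2] is the distribution of $D_I(X,X')$, where $X'$ is an independent copy of $X$.

**Corollary 6.2.** *In the setting of Theorem 6.1, let $X'$ and $Y'$ be independent copies of $X$ and $Y$. For every $s\ge0$,*
$$\Pr\big(D_I(Y,Y')>s+2\log(1+4g)\big)\le\Pr\big(D_I(X,X')>s\big)+2/n.$$
*The same holds with $X$ and $Y$ exchanged.*

*Proof.* Take two independent copies of the coupling and use the triangle inequality. ∎

For i.i.d. data and $n'=2n$, the pair $(X,X')$ can be obtained by splitting a data set of size $n'$ in half. The law of the distance between the halves thus controls the instability at the full size, up to a shift of $2\log\log\log n+O(1)$ and a probability $2/n$.

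A user of Mapper does not choose the coupling. The next theorem holds however the samples are related. They may be independent, or overlapping, or one may be a sub-sample of the other.

**Theorem 6.3.** *Let $X$ and $Y$ be as in Theorem 6.1, with an arbitrary joint law. Let $0<\delta\le\frac12$ and*
$$K=CM\log(1/\delta)\,\log\big(M\log(n/\delta)\big).$$
*For a tower, a degree $q\ge1$ and scales $b\ge K^2a>0$, all fixed in advance,*
$$\Pr\big(\beta^{a,b}(X)>\beta^{Ka,\,b/K}(Y)\big)\le2\delta.$$
*The same holds with $X$ and $Y$ exchanged. If $\mathcal X$ is $\kappa$-doubling, one may instead take*
$$K=CM\log\kappa\,\log(1/\delta).$$

*Proof.* Put $F=\beta^{a,b}(X)$ and $F'=\beta^{Ka,b/K}(Y)$. Let $i$ be the largest integer with $\Pr(F\ge i)\ge\delta$, so that $\Pr(F>i)<\delta$.

Suppose that $\Pr(F'<i)\ge\delta$. Let $X^*$ be $X$ conditioned on $F\ge i$, and let $Y^*$ be $Y$ conditioned on $F'<i$. If the constant in $K$ is large enough, Proposition 5.1 makes them $(K-1)/4$-comparable at the scales $a$ and $b/K$ with positive probability. This contradicts Proposition 3.3(1). Hence
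$$\Pr(F>F')\le\Pr(F>i)+\Pr(F'<i)\le2\delta.$$
The exchanged statement has the same proof. ∎

**Remark 6.4 (Stable parameter ranges).** Fix $r$, and apply Theorem 6.3 once in each direction. With probability at least $1-4\delta$,
$$\beta^{r/K^2,\,K^2r}(X)\le\beta^{r/K,\,Kr}(Y)\le\beta^{r,r}(X).$$
On this event, if every loop of the output for $X$ at scale $r$ persists over $[r/K^2,K^2r]$, then $Y$ has exactly the same number of loops persisting over $[r/K,Kr]$. This is a finite-sample form of the observation in [2] that outputs are reliable where they do not change with the parameters. It concerns the number of loops, and does not identify them individually.

**Remark 6.5 (Remaining reasons for instability).** Two of our restrictions cannot be removed from Theorem 6.1.

(a) *The degree must be positive.* Let $P$ be uniform on $n^3$ points at mutual distance $1$. Samples of sizes $n$ and $2n$ typically have $n$ and $2n$ components at all scales below $1$. They then admit no interleaving in degree zero.

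(b) *The bins must widen.* Take three points of masses $1/n$, $(n-1)/(2n)$ and $(n-1)/(2n)$, with the three pairs as fixed bins. Mapper has a loop at all large scales exactly when all three points are sampled. For sizes $n$ and $2n$, the probabilities of this tend to the different limits $1-e^{-1}$ and $1-e^{-2}$.

## 7. On the sharpness of the bounds

One might expect the factor $\log\log n$ to be a by-product of the construction. It is in fact necessary, even for i.i.d. samples from a single distribution.

**Theorem 7.1.** *There is a constant $c>0$ with the following property. For every $\varepsilon>0$, every sufficiently large $n$ and every integer $2\le M\le\sqrt{\log n}$, there is a finite metric space on which uniform i.i.d. samples $X$ and $Y$, of sizes $n$ and $Mn$, satisfy the following under every coupling, with probability at least $1-\varepsilon$.*

1. *They are not $g$-comparable for any $g\le cM\log\log n$.*
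2. *In degree one, $D_I(X,Y)\ge\frac12\log(cM\log\log n)$. This holds for the Vietoris–Rips tower and for the Mapper tower of the cover by singletons.*

*Proof.* Let $N=\lfloor2\log n/(5M)\rfloor$. Uniformly in $M$, we have $MN=(0.4+o(1))\log n$ and $\log N\ge c\log\log n$.

We start with Erdős's deletion construction [11]. Take a random graph on $2N$ vertices with edge probability $1000/N$. With probability tending to one, it has at most $3000N$ edges. The expected number of independent sets of size $\lceil N/10\rceil$ is at most $4^Ne^{-(5-o(1))N}$, which tends to zero. The expected number of cycles of length at most $\frac1{20}\log N$ is $O(\sqrt N)$.

Deleting vertices therefore gives a graph with $N$ vertices, at most $3000N$ edges, girth greater than $\frac1{20}\log N$ and independence number at most $N/10$. Forests are bipartite, so every vertex set meeting all its cycles has at least $0.8N$ elements.

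Subdivide each edge into $1+\lfloor(M-2)/6000\rfloor$ edges. The resulting graph $H$ has $v\le MN/2$ vertices and girth
$$\Gamma\ge cM\log\log n.$$
A set meeting all cycles of $H$ still has at least $0.8N$ elements, since a new vertex in such a set can be replaced by an endpoint of its original edge.

Let $\mathcal X$ consist of $R=\lfloor n/(4v)\rfloor$ copies of the vertex set of $H$. Give the $i$th copy the metric $\Gamma^{3i}\min(d_H,\Gamma)$, where $d_H$ is graph distance. Put points of distinct copies at distance $\Gamma^{3R+3}$.

A given copy contains no point of $X$ with probability
$$(1-1/R)^n\ge e^{-(2+o(1))MN}=n^{-0.8-o(1)}.$$
These events are pairwise negatively correlated, and $R=n^{1-o(1)}$. By Chebyshev's inequality, $X$ misses some copy with probability $1-o(1)$.

If $Y$ contains no cycle of a given copy, it misses at least $0.8N$ of its vertices. This has probability at most
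$$2^v e^{-3.2MN}\le e^{-2.85MN}=n^{-1.14+o(1)}.$$
So $Y$ contains a cycle in every copy with probability $1-o(1)$. Each of the two events concerns one sample only. Hence both occur with probability $1-o(1)$ under any coupling.

Assume that they occur. Let the $i$th copy be missed by $X$, and put $s=\Gamma^{3i}$. A cycle of $Y$ in this copy is $s$-connected and has diameter at least $(\Gamma-1)s/2$. Its distance from $X$ is at least $\Gamma^3s$. This proves (1).

For either tower in (2), this cycle is a $1$-cycle of $\mathsf K_s(Y)$. At scale $\Gamma s/8$, any two vertices of a simplex in this copy are at graph distance at most $\Gamma/4$, and so are joined by a unique geodesic of $H$. Replacing edges by these geodesics fixes our cycle. It sends the boundary of a triangle to a closed walk shorter than the girth, which is zero as a $1$-chain. Therefore $\beta^{s,\Gamma s/8}(Y)\ge1$.

On the other hand, $H_1(\mathsf K_r(X))=0$ for $s\le r\le\Gamma s$. Indeed, the points of $X$ in each earlier copy span a simplex, those in later copies are isolated, and the $i$th copy is empty. A $K$-interleaving is thus impossible when $K^2\le\Gamma/8$. Decreasing $c$ gives (2). ∎

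For $M\le\sqrt{\log n}$, Theorem 6.1 gives $g=O(M\log\log n)$. By Theorem 7.1(1), this is optimal up to an absolute constant.

**Remark 7.2.** The choice of coupling in Theorem 6.1 is essential, because independent or nested samples can require $g$ of order at least $\log n$. Let $X$ and $X'$ be independent uniform $n$-point samples from $\{1,\dots,n\}\subset\mathbb R$. Consider $\lfloor n/u\rfloor$ disjoint runs of $u=\lfloor\frac1{16}\log n\rfloor$ consecutive integers.

For large $n$, a given run is missed by $X$ and contained in $X'$ with probability at least $(1-u/n)^{2n}\ge n^{-1/4}$. Changing one sample point alters the number of such runs by at most two. By the bounded differences inequality, such a run exists with probability tending to one. In that case neither $X'$ nor $X\cup X'$ is $g$-comparable with $X$ at scale $1$ for any $g<u/2$.

## 8. Conclusions

We have shown that bounded changes of sample size, together with bounded bias and dependence in the sense of Definition 2.1, alter the law of a Mapper-type barcode in positive degree by a scale factor $O(\log\log n)$. This requires no dimension bound, density or underlying manifold. It also gives a guarantee for checking persistent loops on sub-samples, and for carrying their number over to larger or differently collected data sets.

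The constants in our proofs are large, and we do not propose them as working thresholds. The results cover neighbourhood clustering, but not procedures such as $K$-means. We have determined the optimal comparability factor up to a constant for $2\le M\le\sqrt{\log n}$. For the barcode distance with fixed integer $M\ge2$, the optimal coefficient of $\log\log\log n$ lies between $\frac12$ and $1$, and its value remains open.

## 9. Appendix

Here we justify the reduction to finite spaces in Proposition 5.1.

**Lemma 9.1.** *Suppose that $(x^i,y^i)\to(x,y)$ in $\mathcal X^n\times\mathcal X^{n'}$, and that each pair $(x^i,y^i)$ is $g$-comparable at scale $2r$. Then $x$ and $y$ are $2g$-comparable at scale $r$.*

*Proof.* Let $A$ be an $r$-component of $x$ of diameter greater than $2gr$. For large $i$, the corresponding coordinates of $x^i$ lie in one $2r$-component of diameter greater than $2gr$. They are therefore within $2gr$ of $y^i$. In the limit, $A\subset N_{2gr}(y)$. The other direction is symmetric. ∎

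Fix a dense sequence in $\mathcal X$. Let $\psi_i$ send each point to the nearest of the first $i$ terms, breaking ties by index. These maps are Borel, have finite range and converge pointwise to the identity.

By the tower property of conditional expectation, $\psi_i(X)$ and $\psi_i(Y)$ are biased samples from the image of $P$, with the same constants $\Lambda$ and $\Lambda'$. The laws of $\psi_i(X^*)$ and $\psi_i(Y^*)$ are at most $1/\delta$ times theirs. The packing bound used in Step 5 passes to subspaces.

Apply the finite case on the support of the image of $P$, with any prescribed scales doubled. The marginals of the resulting couplings converge weakly to the laws of $X^*$ and $Y^*$. The couplings are therefore tight, and a subsequence converges weakly to a coupling of $X^*$ and $Y^*$. By the portmanteau theorem, the closure of the set of comparable pairs has at least the required probability under this limit. Lemma 9.1 then gives Proposition 5.1, with $g$ replaced by $2g$.
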